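# A SECOND OPINION: TIGHT BOUNDS ON CONTENT-READING SCREENS FOR BYZANTINE LLM COMMITTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A screen that watches only an agent's action frequencies lets an adversary alter a share min{1, 2(1−m)} of its decisions, where m is the frequency of the commonest action. On balanced multiple choice, that is every decision. We determine how far this limit falls when the defence can consult trusted *readers* of each decision's content. We assume i.i.d. decisions with a known law and V possible actions, count only reader calls, and let the adversary use the same readers.

Let e(q) be the least loss of a predictor that guesses the clean action using q calls on average, paying 2 for an error and 1 for abstaining. When readers see one decision at a time, an adversary can alter a share e(q) − 2γ while every defence making S calls has advantage at most ε, for q = O(SV log(1+1/γ)/ε²). This holds for every window length, even when the defence also sees an honest peer. In that setting the bound is tight in S, V, γ and ε simultaneously. A simple screen nearly enforces the cap e(q).

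When readers see b ≥ 2 of a window's W decisions at once, the required q grows by a factor bW. An example with S = 16W²/b² shows that this factor is necessary, even for b = 2.

## 1 INTRODUCTION

Sentinel (Anonymous, 2027) protects a committee of language-model agents from a Byzantine majority by testing each member against its own clean history. Its Theorem 3 identifies what such a test misses. An adversary that preserves the agent's action law can change a share min{1, 2(1−m)} of the actions. That paper names a trusted content reader as one way past the limit, but leaves open how much a reader could achieve.

Checking an agent looks much cheaper than replacing it. A screen is handed the candidate answers and must reach only one verdict. It can gather faint evidence from thousands of decisions, return to suspicious ones, and concentrate on those where two members disagree. A predictor has to find the answer to one decision unaided.

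We show that the value of these advantages depends on whether a reader can hold two decisions at once. If it cannot, then at fixed tolerances they are worth at most a constant times V in the number of calls. If it can, they may be worth a further factor of the window length.

**Contributions.** All results use the model of §4.1: i.i.d. decisions, a known law, readers available to both sides, and cost measured in calls.

- *A limit for every content-reading defence.* One adversary defeats all defences of a given budget, with e(q) in place of min{1, 2(1−m)} (Theorem 1). This also bounds the accuracy of a half-corrupted committee (Corollary 2).
- *A screen that nearly attains it.* Scoring the agent against a predictor caps alteration near e(q), using O(q) calls at fixed tolerances (Proposition 3).
- *Tight examples in both regimes.* A noisy judge matches the bound for single-decision readers (Theorem 4). A construction based on secure computation matches it for joint readers at budget 16W²/b² (Theorem 5).

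## 2 RELATED WORK

The factor two in Sentinel's cap is the one in the hard-core lemma of Impagliazzo (1995), in the optimal-density form of Holenstein (2005). Casacuberta et al. (2024) and Hu & Vadhan (2025) derive such lemmas from calibrated predictors. Gopalan et al. (2026) relate multiclass hinge losses to channels that mask labels. The link between prediction loss and undetectable relabelling belongs to this literature.

Those lemmas concern tests of one sample. Applying them to W samples through a hybrid argument costs a factor of order W². Marcussen et al. (2025) treat repeated samples through multicalibration and Hellinger distance. These works count all computation, whereas we count calls. In our model the optimal factor can be identified: 1 for single-decision readers and bW for joint readers.

The closest results are due to Bassilakis et al. (2020) and Ben-David & Blais (2020). For a Boolean function accessed by bit queries, they construct input distributions on which many samples save no queries. Theorem 1 holds for a *prescribed* distribution, keeps the optimal share of altered decisions, and allows any finite alphabet and any readers. Theorem 5 shows that the principle fails once a query can involve two samples.

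Our proofs borrow four ideas:

- conditioning until further observations reveal little (Raghavendra & Tan, 2012);
- the Hellinger merging argument of Jayram (2009), also used by Braverman et al. (2016);
- the hardness of finding a maximum from noisy comparisons (Feige et al., 1994);
- additive masking from secure computation (Goldreich et al., 1987).

## 3 MOTIVATING CASE STUDY

An agent answers four-option questions and uses each letter equally often, so a marginal screen permits every answer to be changed. Suppose, for illustration, that a small trusted model matches the clean agent on 70% of questions, contradicts it on 10%, and abstains on 20%. Its loss is 0.4. By Proposition 3, monitoring this loss lowers the cap from 1 to about 0.4.

The defender might instead interrogate the small model about selected answers, adapting its prompts over a long session. Theorem 1 says that this can lower the cap substantially only if a comparable number of calls would also *predict* the agent better. That conclusion needs each call to concern one question. The inspector evaluated in the Sentinel paper reads 40 decisions together, so it belongs to the other regime.

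## 4 METHOD

§4.1 defines the model, §4.2 builds the adversary, and §4.3 gives the screen. Proofs are in Appendix B.

### 4.1 Setup and notation

**Decisions.** A clean decision is a pair $(x,a)$ drawn from a law $D$ on a finite set. Here $x$ is the *content* and $a$ is the clean agent's *symbol*, in an alphabet $\mathcal S$ of size $V\ge2$. A window contains $W$ independent decisions. A feature $z(x)$, such as the candidate set, is visible for free.

**Readers.** The rest of a content is accessible through an arbitrary family of *readers*. A call gives a reader at most $b$ contents and receives a message from a finite set. The message's law depends only on the reader and those contents, and each call uses fresh randomness. The caller may fill a slot with a hidden content or with any content it names explicitly. Prompts and candidate answers are part of the choice of reader.

**Defences.** A *defence with budget $S$* sees every $z(x_i)$ and all reported symbols, then makes at most $S$ adaptive calls in total. It knows $D$, so independent calibration data add nothing. All procedures that call readers are finite randomised decision trees, and their other computation is free.

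**Threat model.** An adversary replaces $a_i$ by $y_i$ and leaves the contents unchanged. Its *alteration rate* is the expected share of $i$ with $y_i\ne a_i$. It is *memoryless* if it applies one randomised rule independently to each decision.

Two agents report $(u_i,v_i)$. In experiment $\mathsf A$ the reports are $(a_i,y_i)$, and in experiment $\mathsf B$ they are $(y_i,a_i)$. A defence's *advantage* is the total variation distance between its transcripts in the two experiments. A *per-agent screen* ignores the second agent. Its power minus its false-rejection probability is at most its advantage.

**Predictors.** A predictor sees $z(x)$, calls readers, and outputs a symbol or abstains. Its loss $\ell$ is 0 if it outputs $a$, 1 if it abstains, and 2 otherwise. Define

$$e(q)=\inf\{\mathbb E\,\ell:\ \text{the expected number of calls is at most }q\}.\tag{1}$$

If $z$ is constant, then $e(0)=\min\{1,2(1-m)\}$, which is Sentinel's cap. If $V=2$, then $e(q)/2$ is the least prediction error at cost $q$.

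### 4.2 What no defence can see

**Theorem 1 (The limit of content-reading defences).** *Fix $D$, the readers, $W$, $q>0$ and $\gamma\in(0,1]$. There is a memoryless adversary, making at most $q$ calls per decision on average, whose alteration rate is at least $e(q)-2\gamma$. Against it, every defence with budget $S\ge1$ has advantage at most*

$$23\sqrt{\frac{\Lambda\,S\,V\log(1+1/\gamma)}{q}},\qquad \Lambda=\begin{cases}1,&b=1,\\ bW,&b\ge2.\end{cases}\tag{2}$$

[Proof: Appendix B.1]

The adversary reads each decision until further calls are no longer worth their price. It then exchanges plausible symbols according to a coupling of its *posterior* with itself. A defence that detected the exchange would supply a further reading worth its price, which is a contradiction.

Information is valued by the potential $\sum_s\log(1+Vp(s)/\gamma)$ of the posterior $p$. This potential rewards evidence about any plausible symbol at about the same rate, and it avoids a factor $\log V$.

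**Corollary 2 (Committees).** *Suppose all $N\ge2$ members report $a$ when clean, and up to $\lceil N/2\rceil$ may be corrupted. Let $\varepsilon$ be the quantity in (2). For every defence with budget $S$ that outputs one symbol per decision, some attack makes the expected share of outputs differing from $a$ at least $(e(q)-2\gamma-\varepsilon)/2$.* [Proof: Appendix B.2]

Take binary decisions, single-decision readers and any fixed tolerance. The defended committee then reproduces the clean answers no better than the readers alone could with $O(S)$ calls per decision.

### 4.3 A screen that nearly attains the cap

**Proposition 3 (Scoring against a predictor).** *Let $q>0$, let $\gamma,\delta\in(0,1)$, and suppose $W\ge n=\lceil2\gamma^{-2}\log(2/\delta)\rceil$. Some per-agent screen with budget $n\lceil q/\gamma\rceil$ rejects a clean agent with probability at most $\delta$. Against any adversary, the probability that it accepts while more than a share $e(q)+4\gamma$ of the window is altered is at most $\delta$.* [Proof: Appendix B.3]

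For $b=1$, long windows and fixed tolerances, the best cap at budget $S$ therefore lies between $e(CSV)$ and $e(cS)$, up to those tolerances. The constants $c$ and $C$ depend only on the tolerances.

## 5 TIGHT EXAMPLES

### 5.1 One decision per call

Let the content be a ranking of the symbols, and let $a$ be the top one. With probability 1/2, a uniform symbol $d$ ranks first and the others tie. Otherwise a uniform ordered pair of distinct symbols $(s,d)$ ranks first and second, and the others tie. The feature $z$ is constant.

The reader $r_{uv}$ is a noisy judge of two symbols. It returns 1 with probability $\frac12+\theta$, $\frac12-\theta$ or $\frac12$, according as $u$ ranks above, below or level with $v$.

**Theorem 4 (Tightness for $b=1$).** *Let $V\ge2$, $S$ be odd, $\varepsilon\in(0,1]$, $\gamma\in(0,1/32]$ and $W\ge1/\gamma$. With $\theta=\varepsilon/(4\sqrt S)$, this example satisfies:*

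*(i) $e(q)\ge4\gamma$ for $q=SV\log(1/\gamma)/(23\varepsilon^2)$;*

*(ii) a defence with budget $S$ has advantage at least $c\varepsilon$ against every memoryless adversary with alteration rate at least $2\gamma$, where $c>0$ is absolute.*

[Proof: Appendix B.4]

Thus, for $b=1$, only the constant in (2) can be improved.

### 5.2 Two or more decisions per call

**Theorem 5 (Tightness for $b\ge2$).** *Let $V\ge2$, $2\le b\le W$, $\varepsilon\in(0,1]$ and $S=16W^2/b^2$. There are a law $D$ and deterministic readers of at most $b$ contents such that:*

*(i) $e(q)\ge3/4$ for $q=bWSV/(6144\,\varepsilon^2)$;*

*(ii) some per-agent screen with budget $S$ has power exceeding its false-rejection probability by at least $\varepsilon/64$ against every adversary with alteration rate at least $1/2$.*

[Proof: Appendix B.5]

With $\gamma=1/8$, this matches (2). For binary symbols and $b=2$, a screen with $O(W^2)$ calls has constant advantage, while useful prediction needs $\Omega(W^3)$ calls.

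In the construction, the $W$ contents act as parties to a secure computation whose output is one noisy bit about the share of altered symbols. A predictor may forge the other $W-1$ parties. It must still spend $W/b$ calls to obtain the bit, and its own decision biases that bit by only $O(1/W)$.

## 6 CONCLUSION

In our model, reading content replaces the frequency of an agent's commonest action by the quality of the best affordable predictor of that agent. With single-decision readers and fixed tolerances, screening saves at most a factor of order $V$ over prediction, however long the session. With joint readers it can save a further factor of order $bW$. Both factors are attained.

## A LIMITATIONS

**Calls are the only cost.** We prove that the adversary and predictor exist. We do not give an efficient way to find them.

**Decisions are independent and readers are shared.** The results do not cover trajectories steered by earlier actions, planted test questions, or secret readers. Reports consist of finite symbols. An agent's confidence may be included in $z$ for Theorem 1, whose adversary leaves it untouched. Proposition 3 needs $z$ to be outside the adversary's control.

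**The examples are worst cases.** Theorem 4 uses the honest peer. Theorem 5 uses artificial readers, and it proves tightness at constant $\gamma$ and $S=16W^2/b^2$. Whether the factor $bW$ is needed at much smaller budgets remains open.

## B PROOFS

Logarithms are natural. Write $h^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|_2^2$. We use Hoeffding's inequality, the chain rule for KL divergence, and three standard bounds (Tsybakov, 2009), the last holding for every event $E$:

$$\mathrm{TV}\le\sqrt2\,h,\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{3}$$

### B.1 Proof of Theorem 1

**Step 1: the reading.** A *reading* is a procedure that starts from $z(x)$ and calls readers. Its transcript $R$ includes $z(x)$ and its coins, and its cost is its expected number of calls. Let $p_R$ be the law of $a$ given $R$. Put

$$\tau=\gamma/V,\qquad L=V\log(1+1/\gamma),\qquad\kappa=L/q,\qquad\Phi(R)=\mathbb E\sum_s\log\bigl(1+p_R(s)/\tau\bigr).$$

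Concavity gives $\Phi\le L$. Also $\Phi\ge\log(1+1/\tau)\ge\log2$.

If $\kappa>\log 2$, then (2) exceeds 1, and Step 2 applied to the reading with no calls proves the theorem. So assume $\kappa\le\log2$.

Choose $R$ so that $\Phi(R)+\kappa\,\mathrm{cost}(R)$ is within $\kappa/W$ of its infimum over all readings. Comparison with the reading that makes no calls gives $\kappa\,\mathrm{cost}(R)\le L+\kappa/W-\log2\le L$, so $\mathrm{cost}(R)\le q$. If a reading $R'$ continues $R$ with at most $n$ further calls in expectation, then

$$\Phi(R)-\Phi(R')\le\kappa(n+1/W).\tag{4}$$

**Step 2: the adversary.** Given $R$, call a symbol $s$ *plausible* if $p_R(s)\ge\tau$. The plausible symbols have total mass $\mu\ge1-\gamma$. They include a mode, of mass $m_R\ge1/V$.

Lay their masses out as arcs on a circle of length $\mu$, and pair antipodal points. Pair every other symbol with itself. This defines a symmetric coupling $\Gamma_R$ of $p_R$ with itself. An arc of length $t$ overlaps its antipode in length $(2t-\mu)_+$, so the off-diagonal mass is

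$$\min\{\mu,2(\mu-m_R)\}\ge\min\{1,2(1-m_R)\}-2\gamma.$$

The adversary runs the reading and draws $y$ so that $(a,y)\sim\Gamma_R$ given $R$.

Consider the predictor that runs $R$, outputs the mode if $m_R>1/2$, and otherwise abstains. Its cost is at most $q$ and its loss is $\mathbb E\min\{1,2(1-m_R)\}$. That loss is at least $e(q)$, so the alteration rate is at least $e(q)-2\gamma$.

**Step 3: one decision.** Define three experiments. In each, draw $R$ from its clean law and then $(u,v)\sim\Gamma_R$.

- In $\mathsf A$, set $a=u$.
- In $\mathsf B$, set $a=v$.
- In $\mathsf O$, set $a=u$ if $u=v$, and otherwise draw $a\sim p_R$ afresh.

Finally draw $x$ from its clean conditional law given $(R,a)$. Since $\Gamma_R$ is symmetric, $\mathsf A$ and $\mathsf B$ are the experiments of §4.1.

**Lemma 6.** *Let a procedure $T$ receive $(R,u,v)$ and call readers, with $x$ as its only hidden content. Suppose it makes $n$ calls in expectation under $\mathsf O$. Then its transcript laws, including $(R,u,v)$, satisfy*

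$$h^2(T_{\mathsf A},T_{\mathsf O}),\ h^2(T_{\mathsf B},T_{\mathsf O})\le8\kappa(n+1/W).$$

*Proof.* Continue the reading of a clean decision as follows. Draw $(u,v)\sim\Gamma_R$ with fresh coins, and run $T$ if $u\ne v$. On that event the joint law agrees with $\mathsf O$, so the added cost is at most $n$.

Fix $(R,u,v)$ with $u\ne v$, and write $p=p_R$. For $p(s)>0$, let $P_s$ be the law of the remaining transcript given $a=s$. Put $\bar P=\sum_sp(s)P_s$ and $\lambda_s=P_s/\bar P$. The new posterior of $s$ is $p(s)\lambda_s$. The term for $s$ in the potential therefore falls, in expectation, by $-\mathbb E_{\bar P}\log w_s$, where

$$w_s=1+\beta_s(\lambda_s-1),\qquad\beta_s=\frac{p(s)}{p(s)+\tau}.$$

Since $\mathbb E_{\bar P}w_s=1$ and $w-1-\log w\ge(\sqrt w-1)^2$, the fall is at least $\mathbb E_{\bar P}(\sqrt{w_s}-1)^2\ge0$.

If $s$ is plausible, then $\beta_s\ge1/2$. Also $w_s\le\max\{1,\lambda_s\}$, so $\sqrt{w_s}+1\le2(\sqrt{\lambda_s}+1)$. Hence

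$$|\sqrt{w_s}-1|=\frac{\beta_s|\lambda_s-1|}{\sqrt{w_s}+1}\ge\tfrac14|\sqrt{\lambda_s}-1|,$$

and the fall is at least $h^2(P_s,\bar P)/8$.

When $u\neq v$, both symbols are plausible. When $u=v$, the three experiments agree. Therefore

$$h^2(T_{\mathsf A},T_{\mathsf O})=\mathbb E\bigl[\mathbf 1\{u\ne v\}\,h^2(P_u,\bar P)\bigr]\le8\bigl(\Phi(R)-\Phi(R')\bigr).$$

Now apply (4). The proof for $\mathsf B$ uses $P_v$ in place of $P_u$. □

**Step 4: the window.** Fix the defence's coins, and add every $R_i$ to its transcript. For $I\subseteq[W]$, let $Q_I$ be the transcript law when decisions in $I$ follow $\mathsf A$ and the others follow $\mathsf O$, independently. Let $n_i(I)$ be the expected number of calls involving decision $i$ under $Q_I$.

A procedure holding only decision $i$ can sample all the other decisions itself. It can then run the defence, simulating any call that does not involve $i$. Lemma 6 gives

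$$h^2(Q_{I\cup\{i\}},Q_I)\le8\kappa\bigl(n_i(I)+1/W\bigr)\qquad(i\notin I).\tag{5}$$

*Case $b\ge2$.* Since $\sum_in_i(I)\le bS$, some $i\notin I$ has $n_i(I)\le bS/(W-|I|)$. For this index, (5) is at most $16\kappa bS/(W-|I|)$. Adding such indices one at a time gives

$$\mathrm{TV}(Q_{[W]},Q_\emptyset)\le\sum_{j=1}^W\sqrt{32\kappa bS/j}\le2\sqrt{32\kappa bSW}.$$

*Case $b=1$.* Each call involves at most one decision. The probability of a transcript is therefore a product in which decision $i$ contributes a factor depending only on the transcript and on whether $i\in I$. For disjoint $I,J$, this gives $Q_IQ_J=Q_{I\cup J}Q_\emptyset$ pointwise, and hence

$$h^2(Q_{I\cup J},Q_\emptyset)=h^2(Q_I,Q_J).$$

We now use Jayram's merging argument. Put $\Delta(I)=h^2(Q_I,Q_\emptyset)$. Any vectors satisfy $\sum_{1\le i<j\le k}\|\psi_i-\psi_j\|^2\le k\sum_{i=1}^k\|\psi_i-\psi_0\|^2$. So disjoint blocks $I_1,\dots,I_k$ satisfy

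$$\sum_{i<j}\Delta(I_i\cup I_j)\le k\sum_i\Delta(I_i).$$

For even $k$, a uniform perfect matching contains each pair with probability $1/(k-1)$. Some pairing of the blocks thus multiplies the sum of $\Delta$ by at most $k/(k-1)$.

Start from singletons, pad with empty blocks to a power of two, and merge repeatedly. We have $\prod_{j\ge1}(1-2^{-j})^{-1}<3.5$ and $\sum_in_i(\emptyset)\le S$. By (5),

$$\Delta([W])\le3.5\sum_i\Delta(\{i\})\le28\kappa(S+1)\le56\kappa S.$$

So $\mathrm{TV}(Q_{[W]},Q_\emptyset)\le\sqrt{112\kappa S}$.

In both cases, $\mathsf A$ is within $11.5\sqrt{\kappa\Lambda S}$ of $\mathsf O$. The same argument applies to $\mathsf B$. The triangle inequality and an average over the defence's coins give (2). □

### B.2 Proof of Corollary 2

Split the committee into groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Let the members of one group all report the symbols of the adversary of Theorem 1. The two choices of group give $\mathsf A$ and $\mathsf B$.

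Let $f$ be the share of outputs differing from $u_i$, and $g$ the share differing from $v_i$. Then $f+g$ is at least the share of $i$ with $u_i\ne v_i$. Since $g\in[0,1]$,

$$\mathbb E_{\mathsf A}f+\mathbb E_{\mathsf B}g\ge\mathbb E_{\mathsf A}(f+g)-\varepsilon\ge e(q)-2\gamma-\varepsilon.$$

The two terms on the left are the errors under the two attacks. □

### B.3 Proof of Proposition 3

Take a predictor of cost at most $q$ and loss at most $e(q)+\gamma$. Make it abstain when it would exceed $\lceil q/\gamma\rceil$ calls. By Markov's inequality, its expected loss $\bar e$ is now at most $e(q)+2\gamma$.

Let $o_i$ be the output of an independent run on decision $i$. Let $L_a$ and $L_y$ be the window averages of $\ell(o_i,a_i)$ and $\ell(o_i,y_i)$. If $a_i\ne y_i$, these two losses sum to at least 2. So the altered share is at most $(L_a+L_y)/2$.

The screen samples $n$ indices with replacement and computes $o_i$ only for those. It rejects if the sample mean of $\ell(o_i,y_i)$ exceeds $\bar e+2\gamma$.

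By Hoeffding's inequality, each of the following has probability at most $e^{-n\gamma^2/2}\le\delta/2$:

1. $L_a>\bar e+\gamma$;
2. the sample mean exceeds $L_y+\gamma$;
3. the sample mean is below $L_y-\gamma$.

A clean agent is rejected only under event 1 or 2. Outside events 1 and 3, acceptance gives $L_y\le\bar e+3\gamma$. The altered share is then at most $\bar e+2\gamma\le e(q)+4\gamma$. □

### B.4 Proof of Theorem 4

*Proof of part (i).* Fix a predictor of cost at most $q$. Let $P_d$ and $P_{s,d}$ be its transcript laws under the two kinds of ranking.

These rankings give different answer laws only on calls that name $s$. Since $\theta\le1/4$, each such call contributes at most $9\theta^2$ to the KL divergence. Averaged over $d$, the expected number of calls under $P_d$ is at most $2q$, and each call names two symbols. The average of $\mathrm{KL}(P_d\|P_{s,d})$ over distinct $s,d$ is therefore at most

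$$9\theta^2\cdot\frac{4q}{V-1}\le\frac{72\theta^2q}{V}\le\tfrac15\log(1/\gamma).$$

The loss is at least half the average of $P_d(\text{output}\ne d)+P_{s,d}(\text{output}=d)$. By (3) and Jensen's inequality, this is at least $\gamma^{1/5}/4$. For $\gamma\le1/32$, that is at least $4\gamma$. □

*Proof of part (ii).* The defence finds the first decision with $u_i\ne v_i$. One exists with probability at least $1-e^{-2}$. It calls $r_{u_iv_i}$ on that decision $S$ times and takes the majority.

The answers are independent, with mean $\frac12+\theta$ in $\mathsf A$ and $\frac12-\theta$ in $\mathsf B$. At mean $t$, the probability of a majority of ones has derivative

$$S\binom{S-1}{(S-1)/2}\bigl(t(1-t)\bigr)^{(S-1)/2}.$$

This is $\Omega(\sqrt S)$ for $|t-\frac12|\le1/(4\sqrt S)$. The advantage is thus $\Omega(\theta\sqrt S)=\Omega(\varepsilon)$. □

### B.5 Proof of Theorem 5

**Construction.** Put $p=\varepsilon/(4W)$, and note that $q=VW^3/(384b\varepsilon^2)$. Choose finite sets of *tags*, *nonces* and *keys*, in that order, each sufficiently large. A content is $x=(K,a)$, with independent uniform key $K$ and symbol $a$. The feature $z$ is constant.

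A *header* $H$ consists of a nonce, symbols $y_1,\dots,y_W$, and one tag for each pair of positions $j<l$. Draw two tables with independent entries:

- For each ordered pair of keys, a uniform tag $t(K,K')$.
- For each key $K$, header $H$ and position $j$, independent bits $c_j$, $\omega_j$ and $g_{jl}$ for $l\ne j$. The bit $c_j$ has mean $p$, and the others are fair.

The tables will be fixed and known to everyone.

A call assigns its contents $(K_j,a_j)$ to distinct positions $j\in J$, where $|J|\le b$. It returns $\bot$ if two keys coincide. Otherwise:

- The *tag reader* returns $t(K_j,K_l)$ for all $j<l$ in $J$.
- The *message reader* for $H$ returns $\bot$ unless those tags agree with $H$. If they agree, it returns the following bits, for all $j\in J$ and all pairs $\{j,l\}\subseteq J$:

$$M_j=(1+c_j)\omega_j+c_jd_j+\sum_{l\in[W]\setminus\{j\}}g_{jl},\qquad M_{jl}=c_j\omega_l+c_l\omega_j+g_{jl}+g_{lj}.$$

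Arithmetic on bits is modulo 2. Here $d_j=\mathbf 1\{y_j\ne a_j\}$, and position $j$ uses the table entry $(K_j,H,j)$.

We show that each part of the theorem holds with probability at least $3/4$ over the tables. Some choice of tables then satisfies both.

*Proof of part (ii).* Split the window into groups of at most $\lfloor b/2\rfloor$ decisions, using at most $4W/b$ groups. The screen calls the tag reader on every pair of groups. It forms a header from these tags, the reported symbols and a uniform nonce. It then calls the message reader on every pair of groups. This takes at most $S$ calls.

The screen rejects if the sum of all distinct messages is 1. The masks $g_{jl}$ cancel, so that sum is

$$Z=\Bigl(1+\sum_jc_j\Bigr)\sum_j\omega_j+\sum_jc_jd_j.$$

Suppose the table entries are fresh and $F$ decisions are altered. If $\sum_jc_j$ is even, $Z$ is fair. Otherwise $Z=\sum_jc_jd_j$. Hence

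$$\Pr[Z=1]=\tfrac12-\tfrac14\bigl[(1-2p)^F-(1-2p)^{W-F}\bigr].\tag{6}$$

Since $2pF\le1/2$, this exceeds its value at $F=0$ by at least $pF/4$. When $\mathbb EF\ge W/2$, the expected excess is at least $\varepsilon/32$.

Now put $\xi=\varepsilon/1000$. Fix distinct keys, the tag table, and both symbol vectors. Different nonces use independent entries of the second table. Apply Hoeffding's inequality and a union bound over the $V^{2W}$ pairs of symbol vectors. With enough nonces, all averages over the nonce are within $\xi$ of (6), except with probability $\xi$.

By Markov's inequality, with probability at least $3/4$ over the tables, this holds for all but a share $4\xi$ of distinct key tuples. With enough keys, repeated keys have probability at most $\xi$. The adversary reports before the nonce is drawn. Both rejection probabilities are therefore within $6\xi$ of those given by (6), and $\varepsilon/32-12\xi\ge\varepsilon/64$. □

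*Proof of part (i).* Make the predictor abstain when it would exceed $16q$ calls. This adds at most $1/16$ to its loss. It suffices to bound the loss for each value of its coins, so fix them.

*Replacing the tables by fresh entries.* Let $K$ be the hidden key. Suppose it differs from every key named alongside it. Then each call is determined by $a$, by known entries, and by at most $b$ entries involving $K$. Such an entry has an *address*: either a named key together with an order, or a pair $(H,j)$. A run consults at most $k=\lceil16qb\rceil$ addresses.

Fix a list of at most $k$ distinct addresses and a list of values. For different keys $K$ not named in these addresses, the events that $K$'s entries take those values are independent. By Hoeffding's inequality, their frequency is within any prescribed tolerance of their probability, except with probability exponentially small in the number of keys.

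The number of lists is polynomial in the number of keys. With enough keys, the approximation therefore holds for all lists simultaneously, with probability at least $3/4$.

For fixed $a$, a run is a decision tree of depth at most $k$ over these entries. Its number of leaves is bounded independently of the number of keys. Choose the tolerance small enough. Then every run, even one designed with knowledge of the tables, is within $1/200$ in total variation of a run in which entries involving $K$ are drawn fresh.

With at least $200k^2$ tags, a further $1/200$ lets us draw those tags without replacement. Call the result the *ideal run*. Passing to it changes the expected loss by at most $1/50$.

*What the ideal run reveals.* A *block* $(H,i)$ consists of the $W$ messages $M_i$ and $M_{il}$, $l\ne i$, obtained with the hidden content in position $i$ under header $H$. All other messages are computable from named contents. Distinct blocks use independent hidden entries.

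Tags are distinct, so within a block at most one named key can pass the check at each position $l$. Each of the $W$ messages therefore has only one version.

The hidden masks in these messages are the forms $g_{il}$ and their sum. Any $W-1$ of these $W$ forms are linearly independent. Reveal new messages one at a time. Until the last, each is a fair bit independent of the past and of $(a,c_i,\omega_i)$.

Given the others, the last message is equivalent to

$$Y=(1+c_i+C)\,\omega_i+c_i(d_i+U),$$

where $C=\sum_{l\ne i}c_l$ and $U=\sum_{l\ne i}\omega_l$ are determined by the named keys.

- If $C=1$, then $Y=c_i(\omega_i+d_i+U)$, whose law does not depend on $d_i$.
- If $C=0$, then $Y$ is a fair bit with probability $1-p$ and equals $d_i+U$ otherwise.

In either case, the KL divergence between the laws for the two values of $d_i$ is at most $p\log\frac{1+p}{1-p}\le3p^2$.

A call reveals at most $b$ messages of one block, so at most $16qb/W$ blocks are completed. Let $P_s$ be the ideal transcript law when $a=s$. Let $P_*$ be the law when the hidden content has $d_i=1$ in every block. The two differ only at completions of blocks with $y_i=s$. By the chain rule,

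$$\frac1V\sum_s\mathrm{KL}(P_*\|P_s)\le\frac{48p^2qb}{VW}=\frac1{128}.$$

By (3) and Jensen's inequality, the average total variation distance is at most $1/16$.

Under $P_*$, the output is independent of the uniform symbol $a$. Since $V\ge2$, its expected loss there is at least 1. Losses lie in $[0,2]$, so the original predictor has loss at least

$$1-\tfrac18-\tfrac1{50}-\tfrac1{16}>\tfrac34.\qquad\square$$
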